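# Universal uncertainty sets and the limits of substitution in uncertainty reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arslan and Poss showed that an uncertainty set with reducible upper bounds and a nonnegative constraint matrix becomes decision-independent after a substitution that is affine in the decisions. We study how far this extends to matrices with negative entries. For sets containing the origin, we determine the exact worst-case degree of a polynomial substitution. If, in addition, every bound retains a fixed positive fraction of its value, we build a substitution of polynomial size. We then construct one spectrahedron of size $L^{O(1)}$ and one polytope with $L^{O(\log L/\log\log L)}$ facets that are universal: the affine images of each include every polytope whose constraint matrix is integer, with at most $L$ rows, columns and bits per entry. Without the bound on the entries, a universal polytope needs exponentially many facets.

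*Keywords:* robust optimization, decision-dependent uncertainty, extended formulations, lower bounds

## 1. Introduction

This note concerns robust optimization with uncertainty reduction, that is, the problem

$$\min_{x\in X,\,y\in Y}\ c^\top x+f^\top y\quad\text{s.t.}\quad Ax+H(\xi)y\le g\quad\forall \xi\in\Xi(x), \tag{UR}$$

where $H$ is affine, $X\subseteq\{0,1\}^q$, and

$$\Xi(x)=\{\xi\in\mathbb R^q_+\mid D\xi\le d,\ \xi\le v+w\circ(e-x)\}. \tag{1}$$

Here $D$ has $m$ rows, $v,w\ge0$, $e$ is the all-ones vector and $\circ$ is the entrywise product.

For $D\ge0$, Arslan and Poss [3, Theorem 1] remove $x$ from the uncertainty set by writing $\xi=\xi^1+(e-x)\circ\xi^2$, where $(\xi^1,\xi^2)$ ranges over a fixed polytope. This leads to a MILP whose big-M coefficients are just bounds on $y$. They observe that their formula fails when $D$ has negative entries. We ask whether any other formula can take its place.

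A *substitution* for a family $(\Xi(x))_{x\in X}$ consists of a set $Z$ and affine maps $T_x$ such that

$$T_x(Z)=\Xi(x)\qquad\forall x\in X. \tag{2}$$

Under (2), one may replace $\xi$ by $T_x(z)$, $z\in Z$, in any robust constraint. For compact convex $Z$, condition (2) is also necessary if the replacement is to be valid for every linear constraint.

The *size* of a polytope is its number of facets. A spectrahedron is a set defined by linear equations and one linear matrix inequality, and its size is the order of the matrix. The Cartesian product of the sets $\Xi(x)$, assumed nonempty, always gives a substitution, but one of exponential size.

Model (1) is due to Nohadani and Sharma [13]. Their penalty reformulation also has a fixed uncertainty set, but it preserves only the worst-case value and needs bounds on dual variables, which [3, 13] provide for $D\ge0$. Zhang et al. [18] take (2) as a modeling restriction and call $Z$ a primitive set. For general polytopes they use a simplex, whose size is the number of vertices. Primitive sets for decision-dependent boxes were recently used for column-and-constraint generation in [16]. In convexity, the polar question of finding a body with prescribed sections goes back to Mazur and was studied by Klee [9]. In the universality theorem of De Loera and Onn [7], the right-hand sides change with the polytope being represented, which (2) forbids. We know of no earlier substitution of subexponential size for general $D$.

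Some of our results use the following condition, for a parameter $\kappa\in[0,1)$:

$$d\ge0\quad\text{and}\quad v\ge\kappa(v+w). \tag{A$_\kappa$}$$

It says that $0\in\Xi(x)$ and that each bound retains a fraction $\kappa$ of its value. Every nonempty instance with $D\ge0$ satisfies (A$_0$), and the instances tested in [3] satisfy (A$_{0.8}$).

Section 2 determines the worst-case degree of $T_x$ in $x$ under (A$_\kappa$). If $s$ rows of $D$ have a negative entry, this degree is $s+1$ for $\kappa=0$ and $\Theta(\sqrt{s+1})$ for fixed $\kappa>0$. We also show that substitutions built from products of decisions can need superpolynomially many products. Section 3 avoids this obstruction by using congruences, and obtains a polytope of polynomial size under (A$_\kappa$) for fixed $\kappa>0$. Section 4 drops (A$_\kappa$) and gives our main result: for integer $D$, the set $Z$ can be chosen to depend only on the dimensions and bit length of $D$. It can be a spectrahedron of polynomial size or a polytope of quasi-polynomial size. We also show that, for polytopes, the dependence on the bit length cannot be removed without exponential growth. Section 5 concludes.

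## 2. Polynomial substitutions

Throughout this section, $X=\{0,1\}^q$. A substitution has degree at most $\delta$ if every coefficient of $T_x$ is a polynomial of degree at most $\delta$ in $x$.

Let $\delta(n,\kappa)$ be the least degree of a real polynomial $p$ such that

$$p(0)=1,\qquad 0\le p(x)\le\kappa\quad\forall x\in\{0,1\}^n\setminus\{0\}. \tag{3}$$

This number is nondecreasing in $n$, with $\delta(1,\kappa)=1$ and $\delta(n,0)=n$.

For $2^{-n}\le\kappa\le1/3$, the least degree of a polynomial within $\kappa$ of the OR function on $\{0,1\}^n$ is $\Theta(\sqrt{n\log(1/\kappa)})$, see [6] and [17, Theorem 1]. The same estimate holds for $\delta(n,\kappa)$. Indeed, (3) implies that $1-p$ is such an approximation. Conversely, if $1-\tilde p$ is one, then $(\tilde p/\tilde p(0))^2$ satisfies (3). Taking powers of $p$ then shows that $\delta(n,\kappa)=\Theta(\sqrt n)$ for every fixed $\kappa\in(0,1)$.

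**Theorem 1.** *If (A$_\kappa$) holds and at most $s$ rows of $D$ have a negative entry, then (1) has a substitution of degree at most $\delta(s+1,\kappa)$ in which $Z$ is a polytope. For every $s$ and $\kappa$, some such instance with $q=s+1$ has no substitution of smaller degree, whatever the set $Z$.*

*Proof.* Let $Z$ consist of the maps $z:\{0,1\}^q\to\mathbb R^q$ whose components are multilinear polynomials of degree at most $\delta(s+1,\kappa)$ and which satisfy $z(x)\in\Xi(x)$ for all $x$. This is a polytope in the space of coefficients, and $T_x(z)=z(x)$ has the required degree. Given $\bar x$ and $\bar\xi\in\Xi(\bar x)$, it remains to find $z\in Z$ with $z(\bar x)=\bar\xi$.

Let $D'\xi\le d'$ be the rows with a negative entry. Each extreme ray of the cone $\{(\xi,t)\ge0\mid D'\xi\le td'\}$ has at most $s+1$ nonzero entries. Write $(\bar\xi,1)=\sum_l(\xi^l,t_l)$ as a sum of vectors on extreme rays.

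Let $p_l(x)$ be an optimal polynomial for (3), evaluated at the numbers $|x_j-\bar x_j|$ for $j$ in the support of $\xi^l$. Each of these numbers is $x_j$ or $1-x_j$, so $p_l$ has degree at most $\delta(s+1,\kappa)$. Put

$$z(x)=\sum_l p_l(x)\,\xi^l .$$

Then $z(\bar x)=\bar\xi$ and $0\le z(x)\le\bar\xi$. Hence $z(x)$ satisfies the nonnegative rows of $D$, as well as the upper bounds for which $x_j=\bar x_j$. If $x_j\ne\bar x_j$, then $z_j(x)\le\kappa\bar\xi_j\le v_j$. Finally, $D'z(x)\le\big(\sum_lp_l(x)t_l\big)d'\le d'$ because $d'\ge0$. Thus $z\in Z$.

For the lower bound, take the rows $\xi_1-\xi_j\le0$ for $j=2,\dots,s+1$, with $v=\kappa e$ and $w=(1-\kappa)e$. In any substitution, some $z\in Z$ has $T_0(z)=e$. For $x\neq0$, every point of $\Xi(x)$ has $0\le\xi_1\le\kappa$. The first component of $T_x(z)$ therefore satisfies (3) with $n=s+1$. □

For $s=0$, Theorem 1 gives degree one, as in [3]. High degree alone does not prevent a compact linearization, because a long product of binary variables needs only one auxiliary variable. We therefore count products. A substitution *uses $N$ products* if all coefficients of $T_x$ lie in the linear span of $N$ products of factors $x_j$ and $1-x_j$.

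**Proposition 1.** *For every $\kappa\in[0,1)$ and $n\ge1$, there is an instance satisfying (A$_\kappa$), with $q=4n+1$, for which every substitution uses at least $(4/3)^{\delta}$ products, where $\delta=\delta\big(n,\frac{2\kappa}{1+\kappa}\big)$. This is $2^{\Omega(q)}$ for $\kappa=0$ and $2^{\Omega(\sqrt q)}$ for every fixed $\kappa$.*

*Proof.* Take parameters $\xi_0$ and $\xi_{j1},\xi_{j2}$ for $j\in[2n]$, with rows $\xi_0\le\xi_{j1}+\xi_{j2}$. Set $(v_0,w_0)=(2,0)$, and use $(\kappa,1-\kappa)$ for all other parameters.

We apply the standard method of random restrictions. Fix $x_0=0$ and group the $2n$ pairs into $n$ blocks of two pairs. In each pair, fix one of the two decisions to $1$. In each block, fix one of the two remaining decisions to $0$ and leave the other free. All choices are uniform and independent.

Any given factor from a block is set to zero with probability at least $1/4$. A product involving at least $\delta$ blocks thus survives with probability at most $(3/4)^\delta$. If fewer than $(4/3)^\delta$ products are used, some restriction eliminates all those that involve at least $\delta$ blocks. Under that restriction, $T_x$ has degree less than $\delta$ in the $n$ free decisions.

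When all free decisions are zero, some $z\in Z$ has $T_x(z)_0=1+\kappa$. For their other values, $0\le T_x(z)_0\le2\kappa$. Dividing by $1+\kappa$ contradicts the definition of $\delta$. □

## 3. Compact substitutions

We now encode $x$ by a word $\varphi_x$ of an error-correcting code. The set $Z$ will hold one copy of $\xi$ for each position and each symbol, and $T_x$ will average the copies selected by $\varphi_x$. Since distinct words rarely agree, a scenario intended for another decision is shrunk towards the origin.

Placing convex bodies in almost orthogonal subspaces is a known device in Banach space theory, see e.g. [15]. The difficulty here is that there are exponentially many bodies. We need a small relaxation of their convex hull on which the distance of the code can still be proved.

Let $k\ge2$ and $\varepsilon\in(0,1)$. An *$\varepsilon$-code* consists of finite sets $I$ and $\Sigma$, words $\varphi_x\in\Sigma^I$ for $x\in\{0,1\}^k$, and convex cones $R_{j\beta}\subseteq\mathbb R_+^{I\times\Sigma}$ for $j\in[k]$ and $\beta\in\{0,1\}$, such that:

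- **(C1)** For $\mu\in R_{j\beta}$, the sum $\sum_\sigma\mu_{p\sigma}$ is the same for all $p\in I$. We denote it by $|\mu|$.
- **(C2)** If $x_j=\beta$, then $R_{j\beta}$ contains the incidence vector of $\{(p,\varphi_x(p))\mid p\in I\}$.
- **(C3)** If $x_j\ne\beta$ and $\mu\in R_{j\beta}$, then $\frac1{|I|}\sum_p\mu_{p,\varphi_x(p)}\le\varepsilon|\mu|$.

The code has *polyhedral size* $S$ if $|I||\Sigma|\le S$ and each $R_{j\beta}$ is a linear image of a cone defined by equations and at most $S$ linear inequalities. It has *semidefinite size* $S$ if the same holds with one linear matrix inequality of order at most $S$. In both cases, the points of the lifted cone with $|\mu|\le1$ must form a bounded set.

The next result turns a code into a substitution, using disaggregated variables as in lift-and-project [5]. Let $B\subseteq\mathbb R^n$ be a polytope that contains $0$ and is given by $m_0$ inequalities. For affine functions $F_{ij}$, define

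$$F_i^x=F_{i0}+\sum_{j\in[k]}x_jF_{ij},\qquad P(x)=\{\xi\in B\mid F_i^x(\xi)\ge0\ \ \forall i\in[m_1]\}.$$

**Proposition 2.** *Let $M>0$, and suppose that there is a $\frac1{M+1}$-code of polyhedral (respectively, semidefinite) size $S$. Then there is a polytope (respectively, a compact spectrahedron) $Z$ of size $O(kS(m_0+m_1))$ that has $P(x)$ as a linear image for every $x\in\{0,1\}^k$ satisfying*

$$\sum_{j\in[k]}\max_{\xi\in B}|F_{ij}(\xi)|\le M\,F_i^x(0)\qquad\forall i\in[m_1]. \tag{4}$$

*Proof.* Let $K=\{(t,\xi)\mid t\ge0,\ \xi\in tB\}$, a cone given by $m_0+1$ inequalities. For an affine function $F$, let $\hat F$ be the linear form with $\hat F(1,\xi)=F(\xi)$.

The set $Z$ has variables $u_{p\sigma}=(\mu_{p\sigma},\xi_{p\sigma})$ and $u^{j\beta}_{p\sigma}=(\mu^{j\beta}_{p\sigma},\xi^{j\beta}_{p\sigma})$, together with the lifting variables of the cones $R_{j\beta}$. Its constraints are, for all indices,

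$$u^{j\beta}_{p\sigma}\in K,\qquad \mu^{j\beta}\in R_{j\beta},\qquad u_{p\sigma}=u^{j0}_{p\sigma}+u^{j1}_{p\sigma},\qquad\sum_\sigma\mu_{p\sigma}=1, \tag{5}$$

$$\hat F_{i0}(u_{p\sigma})+\sum_{j\in[k]}\hat F_{ij}(u^{j1}_{p\sigma})\ge0. \tag{6}$$

This set is compact and has the stated size. Define

$$T_x(z)=\frac1{|I|}\sum_{p\in I}\xi_{p,\varphi_x(p)}. \tag{7}$$

Given $\xi\in P(x)$, set $u_{p,\varphi_x(p)}=u^{j,x_j}_{p,\varphi_x(p)}=(1,\xi)$ for all $p$ and $j$, and set the other vectors $u$ to zero. By (C2), this extends to a point of $Z$, and its image is $\xi$.

Conversely, let $z\in Z$ and let $x$ satisfy (4). Denote by $\bar u=(t,\xi)$ and $\bar u^{j\beta}$ the averages over $p$ of $u_{p,\varphi_x(p)}$ and $u^{j\beta}_{p,\varphi_x(p)}$. Then $\xi=T_x(z)$. Since $\bar u\in K$, $t\le1$ and $0\in B$, we have $\xi\in B$.

Let $t_j$ be the first coordinate of $\bar u^{j,1-x_j}$. Then $t-t_j$ is the first coordinate of $\bar u^{j,x_j}$, so (5) and (C3) give

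$$t-t_j\le|\mu^{j,x_j}|=1-|\mu^{j,1-x_j}|\le1-(M+1)t_j.$$

Hence $t_j\le(1-t)/M$. Next, observe that $\bar u^{j1}=x_j\bar u+(1-2x_j)\bar u^{j,1-x_j}$. Averaging (6) over the pairs $(p,\varphi_x(p))$ and using (4), we obtain

$$\hat F^x_i(\bar u)\ \ge\ -\sum_j\big|\hat F_{ij}(\bar u^{j,1-x_j})\big|\ \ge\ -\sum_jt_j\max_B|F_{ij}|\ \ge\ -(1-t)F^x_i(0).$$

Therefore $F^x_i(\xi)=\hat F^x_i(\bar u)+(1-t)F^x_i(0)\ge0$, and $\xi\in P(x)$. □

We give two codes. The first combines the low-degree extension of [4] with the local relaxation used in linear programming decoding [8]. Let $h=h(k)$ be the least integer with $h^h\ge k$. Then $h=(1+o(1))\log k/\log\log k$ and $h^h=k^{1+o(1)}$.

**Proposition 3.** *There is an $\varepsilon$-code of polyhedral size $(2h^2/\varepsilon)^{2h}=k^{4+o(1)}\varepsilon^{-2h}$.*

*Proof.* Choose a prime $r$ with $h^2/\varepsilon\le r\le2h^2/\varepsilon$, and let $I=\mathbb F_r^h$ and $\Sigma=\mathbb F_r$. Fix distinct points $a_1,\dots,a_k$ of the grid $\{0,\dots,h-1\}^h$. Let $\varphi_x$ be the polynomial of degree less than $h$ in each variable that equals $x_j$ at $a_j$ and vanishes on the rest of the grid.

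Introduce a variable $\pi_{\ell\psi}\ge0$ for each axis-parallel line $\ell\subseteq I$ and each univariate polynomial $\psi$ of degree less than $h$ on $\ell$. There are $hr^{2h-1}\le r^{2h}$ such variables. Let $R_{j\beta}$ be the projection onto $\mu$ of the system

$$\mu_{p\sigma}=\sum_{\psi:\ \psi(p)=\sigma}\pi_{\ell\psi}\quad\forall\ell,\ p\in\ell,\ \sigma\in\Sigma,\qquad\qquad\mu_{a_j\sigma}=0\quad\forall\sigma\ne\beta. \tag{8}$$

For $p\in\ell$, we have $\sum_\sigma\mu_{p\sigma}=\sum_\psi\pi_{\ell\psi}$. As the lines connect $I$, this gives (C1) and boundedness. For (C2), select the restriction of $\varphi_x$ on each line.

For (C3), let $x_j\neq\beta$ and put $\theta(p)=|\mu|-\mu_{p,\varphi_x(p)}$, so that $\theta(a_j)=|\mu|$. Two distinct polynomials of degree less than $h$ agree at fewer than $h$ points. For $p\in\ell$, it follows that

$$\frac1r\sum_{p'\in\ell}\theta(p')\ \ge\ \Big(1-\frac hr\Big)\sum_{\psi\ne\varphi_x|_\ell}\pi_{\ell\psi}\ \ge\ \Big(1-\frac hr\Big)\theta(p).$$

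Starting at $a_j$, replace the $h$ coordinates one at a time by uniform random values. The final point is uniform on $I$. The average of $\theta$ is thus at least $(1-h/r)^h|\mu|\ge(1-\varepsilon)|\mu|$, which is (C3). □

**Theorem 2.** *Let $q\ge2$, let $D$ be any real matrix, and suppose that (A$_\kappa$) holds with $\kappa>0$. Then (1) has a substitution in which $Z$ is a polytope of size at most*

$$(m+q)\,q^{5+o(1)}\,\kappa^{-2h(q)}.$$

*This is polynomial for fixed $\kappa$, and more generally for $\kappa\ge(\log q)^{-O(1)}$.*

*Proof.* Apply Propositions 2 and 3 with $k=q$, $B=\Xi(0)$ and $M=(1-\kappa)/\kappa$. Take $F_{i0}(\xi)=v_i+w_i-\xi_i$, $F_{ii}=-w_i$, and $F_{ij}=0$ otherwise. Then $P(x)=\Xi(x)$, and (4) holds because $w_i\le Mv_i\le MF_i^x(0)$. □

**Remark 1.** The substitution of Theorem 2 can be written inside a MILP of the same order of size, up to a polynomial. By interpolation, $\varphi_x(p)\equiv\sum_j\alpha_{pj}x_j\pmod r$ for fixed $\alpha_{pj}\in\{0,\dots,r-1\}$. The indicators $\gamma_{p\sigma}$ of $\varphi_x(p)=\sigma$ are therefore determined by

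$$\sum_{\sigma=0}^{r-1}\gamma_{p\sigma}=1,\qquad\sum_j\alpha_{pj}x_j=r\,n_p+\sum_{\sigma=0}^{r-1}\sigma\gamma_{p\sigma},\qquad\gamma_{p\sigma}\in\{0,1\},\ n_p\in\mathbb Z.$$

The map (7) is linear in $\gamma$. After dualizing over $Z$, the only nonlinear terms are the products $\gamma_{p\sigma}y_i$. If $Y$ is bounded, bounds on $y$ suffice to linearize them, as in [3].

The bound of Proposition 3 is superpolynomial when $\varepsilon=1/k$. Our second code reduces the error by walks on an expander, as in [1], and verifies the reduction within a moment relaxation in the sense of [10].

**Proposition 4.** *There is an $\varepsilon$-code of semidefinite size $(k/\varepsilon)^{O(1)}$.*

*Proof.* Start from the code of Proposition 3 with error $\eta=1/(4h^2)$, so that $r\le8h^4$ and $r^{2h}=k^{O(1)}$.

Let $J$ be the $I\times I$ matrix with all entries $1/|I|$. On any number of vertices, there is a regular multigraph of constant degree whose transition matrix is within a constant $\lambda<1$ of the uniform one in spectral norm [2, Chapter 21]. Taking a power, we obtain a regular multigraph on $I$ of degree $h^{O(1)}$ whose symmetric transition matrix $W$ satisfies $\|W-J\|^2\le\eta$.

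Let $\tau=\lceil\log(1/\varepsilon)/\log h\rceil$. The new positions are the walks $(p_1,\dots,p_\tau)$, counted with multiplicity. The symbol of $x$ at such a walk is $(\varphi_x(p_1),\dots,\varphi_x(p_\tau))$. Since $h^\tau\le h/\varepsilon$, there are $(k/\varepsilon)^{O(1)}$ positions and symbols.

*The cones.* Fix $(j,\beta)$ and let $\Omega=\{x'\in\{0,1\}^k\mid x'_j=\beta\}$. A *basic event* is either $\Omega$, or a nonempty subset of $\Omega$ obtained by prescribing $\varphi_{x'}$ on one axis-parallel line or on one walk with at most $\tau$ vertices. There are $(k/\varepsilon)^{O(1)}$ basic events. Let $V$ be the space of functions on $\Omega$ spanned by the indicators of intersections of three basic events.

Consider the linear functionals $E$ on $\operatorname{span}\{fg\mid f,g\in V\}$ such that $E[f^2]\ge0$ for all $f\in V$. This condition is a linear matrix inequality of order $\dim V=(k/\varepsilon)^{O(1)}$. Map $E$ to the vector $\mu$ whose entry for a walk and a symbol is the value of $E$ on the indicator of the corresponding event. Let $R_{j\beta}$ be the image.

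If $f\in V$ is 0/1-valued, then $f$ and $1-f$ equal their squares, so $0\le E[f]\le E[1]$. For two such functions, the Cauchy–Schwarz inequality gives $|E[fg]|\le E[1]$. This proves nonnegativity and boundedness. Property (C1) holds with $|\mu|=E[1]$, and evaluation at a point of $\Omega$ gives (C2).

*Property (C3).* Fix $x$ with $x_j\ne\beta$. Let $\chi_p$ be the indicator of $\{x'\in\Omega\mid\varphi_{x'}(p)=\varphi_x(p)\}$. A bar denotes the average over $p\in I$, and $\|f\|^2$ denotes the average of $f_p^2$.

Let $g$ be the indicator of an intersection of two basic events. The numbers $E[g\cdot\mathbf 1\{\varphi_{x'}|_\ell=\psi\}]$ and $E[g\cdot\mathbf 1\{\varphi_{x'}(p)=\sigma\}]$ are nonnegative and satisfy (8). Proposition 3 therefore gives

$$E[g\bar\chi]\le\eta E[g]. \tag{9}$$

Define vectors of functions by $f^0_p=1$ and $f^t_p=\chi_p\,(Wf^{t-1})_p$ for $t\in[\tau]$. Thus $f^t_p$ is the fraction of the walks with $t$ vertices, starting at $p$, on which $\varphi_{x'}$ and $\varphi_x$ agree. In particular, it is a nonnegative combination of indicators of basic events. The left-hand side of (C3) is $E[\bar f^{\tau}]$.

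Write $G\preceq G'$ if $G'-G$ is a sum of squares of elements of $V$. With $f=f^{t-1}$ and $f'=(W-J)f$, we have

$$(f^t_p)^2=\chi_p(\bar f+f'_p)^2\preceq2\chi_p\bar f^{\,2}+2(f'_p)^2,\qquad\chi_p\bar f^{\,2}\preceq\chi_p\|f\|^2,\qquad\|f'\|^2\preceq\eta\|f\|^2.$$

In the first relation, the difference is $(\chi_p(\bar f-f'_p))^2+2((1-\chi_p)f'_p)^2$. In the second, it is the average over $p'$ of $(\chi_p(f_{p'}-\bar f))^2$. The third holds because $\eta\,\mathrm{Id}-(W-J)^2$ is positive semidefinite.

The function $\|f\|^2$ is a nonnegative combination of functions $g$ as in (9). Consequently,

$$E\big[\|f^t\|^2\big]\le2E\big[\bar\chi\|f\|^2\big]+2\eta E\big[\|f\|^2\big]\le4\eta E\big[\|f\|^2\big]=h^{-2}E\big[\|f^{t-1}\|^2\big].$$

By induction, $E[\|f^\tau\|^2]\le\varepsilon^2E[1]$. Averaging the relations $2\varepsilon f^\tau_p\preceq(f^\tau_p)^2+\varepsilon^2$ now yields $E[\bar f^\tau]\le\varepsilon E[1]$. □

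## 4. Universal uncertainty sets

Theorem 2 relies on the sets $\Xi(x)$ being within a factor $1/\kappa$ of each other. This fails for complete reduction, where they may even have different dimensions. However, (2) lets us rescale each set separately. We can then encode the entire rescaled description in place of $x$, which makes $Z$ independent of the instance.

Let $\mathcal P_L$ be the family of nonempty bounded sets $\{\xi\mid C\xi\le b\}$, where $b$ is any real vector and $C$ is an integer matrix with at most $L$ rows, at most $L$ columns, and entries of absolute value at most $2^L$.

**Theorem 3.** *For every $L\ge3$, there are a compact spectrahedron of size $L^{O(1)}$ and a polytope of size $L^{O(\log L/\log\log L)}$, each of which has every member of $\mathcal P_L$ as an affine image.*

*Proof.* Let $P=\{\xi\mid C\xi\le b\}\in\mathcal P_L$ and $N=L^2$.

*Step 1: integer right-hand sides.* We use the type cone of McMullen [12]. For each vertex of $P$, choose a row basis $\mathcal B$ such that the vertex equals $C_{\mathcal B}^{-1}b_{\mathcal B}$. The cone

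$$\Gamma=\{b'\mid CC_{\mathcal B}^{-1}b'_{\mathcal B}\le b'\ \text{ for every chosen }\mathcal B\}$$

contains $b$, and each of its inequalities has encoding length $L^{O(1)}$. A rational cone has generators whose encoding length is polynomial in the dimension and in the largest encoding length of a single defining inequality [14, Theorem 10.2]. By Carathéodory's theorem, $b=\sum_{l=1}^L\lambda_lb^l$ with $\lambda\ge0$ and integer vectors $b^l\in\Gamma$ of encoding length $L^{O(1)}$.

The set $P^l=\{\xi\mid C\xi\le b^l\}$ is bounded and contains $C_{\mathcal B}^{-1}b^l_{\mathcal B}$ for every chosen $\mathcal B$. Hence the convex set $\sum_l\lambda_lP^l$ contains all vertices of $P$. It is also contained in $P$, so the two coincide. Thus $P$ is a linear image of $Q=P^1\times\dots\times P^L$. This polytope has at most $N$ variables, at most $N$ inequalities, and encoding length $L^{O(1)}$.

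*Step 2: rescaling.* We round $Q$ by a simplex, as in [11]. Let $n=\dim Q$, and choose vertices $p_0,\dots,p_n$ of $Q$ spanning a simplex of maximum volume. By maximality, the barycentric coordinates of every vertex of $Q$, and hence of every point of $Q$, lie in $[-1,1]$.

Parametrize the affine hull of $Q$ as $\bar p+\sum_{l=1}^n\zeta_l(p_l-p_0)$, where $\bar p$ is the barycenter of the simplex. The barycentric coordinates are then $\frac1{n+1}+\zeta_l$ for $l\in[n]$, and $\frac1{n+1}-\sum_l\zeta_l$. In the variables $\zeta$, the polytope therefore lies in $[-2,2]^n$ and contains all points with $\|\zeta\|_\infty\le(N+1)^{-2}$. It is described by at most $N$ inequalities $a^\top\zeta\le a_0$ of encoding length $L^{O(1)}$, each satisfying

$$\|a\|_1\le(N+1)^2a_0.$$

Replace the inequalities with $a=0$ by $0\le1$, and add copies of $0\le1$ until there are $N$ inequalities. Add $N-n$ unused variables ranging over $[-2,2]$. In each inequality, clear denominators and divide by a power of two so that $1\le a_0<2$.

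We have now written $P$ as an affine image of a subset of $B=[-2,2]^N$ defined by $N$ inequalities. All their coefficients are less than $2(N+1)^2$ in absolute value. They are integer multiples of $2^{-\nu}$, for an integer $\nu=L^{O(1)}$ that depends only on $L$.

*Step 3: encoding.* Let $\omega=\lfloor\log_2(2(N+1)^2)\rfloor$, and write each coefficient as

$$\sum_{t=-\nu}^{\omega}2^t(x_t^+-x_t^-),\qquad x^\pm_t\in\{0,1\}.$$

Collect all these bits in a vector $x$ of length $k=2N(N+1)(\nu+\omega+1)=L^{O(1)}$. The slacks $a_0-a^\top\zeta$ are then the functions $F^x_i$ of Proposition 2, with functions $F_{ij}$ that depend only on $L$.

Each inequality has $N+1$ coefficients, each coefficient has two signs, $\sum_t2^t\le4(N+1)^2$, and $|\zeta_l|\le2$ on $B$. Therefore

$$\sum_{j\in[k]}\max_B|F_{ij}|\le16(N+1)^3=:M.$$

Since $F_i^x(0)=a_0\ge1$, condition (4) holds for every $x$ obtained from a member of $\mathcal P_L$. Proposition 2 thus provides a set $Z$ that depends only on $L$ and has $P$ as an affine image. With the code of Proposition 4, its size is $L^{O(1)}$. With the code of Proposition 3, its size is $L^{O(1)}(M+1)^{2h(k)}=L^{O(\log L/\log\log L)}$. □

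**Corollary 1.** *Let $D$ be an integer matrix with entries of absolute value at most $2^L$, and let $m+2q\le L$. Each set of Theorem 3 gives a substitution for all the nonempty sets (1), simultaneously for all real $d$, all $v,w\ge0$, and all $x\in[0,1]^q$.*

*Proof.* These sets belong to $\mathcal P_L$, because $d$, $v$, $w$ and $x$ affect only the right-hand side. □

Arbitrary real right-hand sides therefore come at no cost. We finally show that the situation is different for the matrix, even if a single scalar decision enters it and all its coefficients are nonnegative. For $x\ge0$, let

$$\Xi'(x)=\Big\{\xi\in\mathbb R^q_+\ \Big|\ \xi_j+x\sum_{i\in[q]}2^i\xi_i\le1\ \ \forall j\in[q]\Big\}.$$

**Theorem 4.** *Let $X\subseteq\mathbb R_+$ be nonempty. If a polytope $Z$ with $N$ facets has every $\Xi'(x)$, $x\in X$, as an affine image, then*

$$N\ge2^q\qquad\text{or}\qquad|X|\le N\,2^{N(N+1)}.$$

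*For infinite $X$, the least possible $N$ is exactly $2^q$.*

*Proof.* The projective map $\zeta\mapsto\zeta/(1+x\sum_i2^i\zeta_i)$ sends $[0,1]^q$ bijectively onto $\Xi'(x)$. The vertices of $\Xi'(x)$ are thus the points $e_S/(1+xa_S)$ for $S\subseteq[q]$, where $e_S$ is the incidence vector of $S$ and $a_S=\sum_{i\in S}2^i$. In particular, a simplex with $2^q$ vertices maps onto every $\Xi'(x)$.

Suppose that $N<2^q$, and fix distinct sets $S_0,\dots,S_N\subseteq[q]$. Every vertex of an affine image of $Z$ is the image of a vertex of $Z$. For each $x\in X$, we can therefore choose a tuple $(z_0,\dots,z_N)$ of vertices of $Z$ with $T_x(z_l)=e_{S_l}/(1+xa_{S_l})$. As $Z$ has at most $2^N$ vertices, there are at most $2^{N(N+1)}$ tuples. It suffices to show that each is chosen for at most $N$ values of $x$.

Fix a tuple. Since $\dim Z\le N-1$, there is $\alpha\ne0$ with $\sum_l\alpha_l=0$ and $\sum_l\alpha_lz_l=0$. Every $x$ for which the tuple is chosen satisfies

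$$\sum_{l=0}^N\frac{\alpha_l\,e_{S_l}}{1+xa_{S_l}}=0. \tag{10}$$

At least two entries of $\alpha$ are nonzero, so there is an index $l$ with $\alpha_l\ne0$ and $S_l\ne\emptyset$. Take $j\in S_l$. The numbers $a_S$ are distinct, so component $j$ of the left-hand side of (10) has a pole at $-1/a_{S_l}$. It is thus a nonzero rational function whose numerator has degree at most $N$, and it has at most $N$ zeros. □

Taking $X=\mathbb Z_+$ shows that the polytope of Theorem 3 would need $2^{\lfloor L/2\rfloor}$ facets if the entries of $C$ were unbounded. Taking $X=\{0,\dots,2^k-1\}$ gives $N\ge\min\{2^q,\sqrt k-1\}$. Hence, until it reaches $2^q$, the size must grow at least polynomially with the number of bits.

## 5. Conclusions

The assumption $D\ge0$ in [3] keeps the substitution simple, but a small decision-independent set exists without it. Under (A$_\kappa$), the worst-case degree for $s$ rows with negative entries is exactly $\delta(s+1,\kappa)$, and products of decisions do not give compact substitutions in general. Congruences do, when (A$_\kappa$) holds for a fixed $\kappa>0$. For integer matrices of given dimensions and bit length, one spectrahedron of polynomial size, or one polytope of quasi-polynomial size, serves all instances.

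These constructions have large exponents, and we do not propose them for computation. We have not determined whether the polytope in Theorem 3 can have polynomial size. By Proposition 2, an $\varepsilon$-code of polyhedral size $(k/\varepsilon)^{O(1)}$ would suffice. Conversely, Theorem 3 shows that a superpolynomial lower bound would have to distinguish linear from semidefinite descriptions.
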